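\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cn}{\mathrm{cn}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator*{\avg}{avg}

\title{Elementary Excess Risk Bounds for\\
Coupled Matrix and Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bounds of
Wimalawarne, Yamada, and Mamitsuka for completing a tensor together with
a matrix that shares one of its modes. The original analysis computes dual
norms, estimates them case by case, and invokes Lata{\l}a's theorem on
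random matrices. We treat all the coupled norms at once by keeping a single
unfolding of each latent tensor. We then bound the spectral norm of a sign
matrix by comparing an average over a set with an average over a larger
set. Neither dual norm formulas nor any outside result on random matrices
is needed. The bounds are recovered for all dimensions, ranks, and
observation patterns, with explicit constants.
\end{abstract}

\section{Introduction}
A partially observed tensor often comes with a matrix of side information
about one of its modes. \citet{WYM17} made the joint completion of such a
pair a convex problem by introducing \emph{coupled norms}, which are built
from the trace norms of unfoldings. Their main theoretical result
(Theorems~3--5 of their paper) bounds the Rademacher complexity, and hence
the excess risk, of completion with the coupled overlapped, scaled latent,
and mixed norms.

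Their proof has two substantial ingredients. One is a description of the
duals of coupled Schatten norms, which rests on a duality lemma of
\citet{TS13}. The other is the theorem of \citet{Lat05} on the spectral
norm of a matrix with independent entries. In this paper we remove both.
Specifically, we
\begin{itemize}
\item Prove one inequality that covers every coupled norm and has the three
bounds as special cases.
\item Prove the random matrix estimate that it needs in a few lines, from
Jensen's inequality and $\cosh s\le e^{s^2/2}$.
\item Show that the unspecified constants in the original bounds can be
taken to be $C_1=C_2=10$.
\end{itemize}

Section~2 reviews earlier proofs and the origin of the ideas we use.
Section~3 puts the coupled norms in a common form, and Section~4 states and
discusses the bounds. Section~5 concludes. The entire proof is in
Appendix~A.

\section{Related Work}
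The analysis of \citet{WYM17} follows that of \citet{SS14} for matrix
completion, which combines transductive Rademacher complexity \citep{EP09}
with Lata{\l}a's theorem. Other coupled models were later studied by
\citet{WM18}, \citet{WYM20}, and \citet{HLZ20}. We know of no later proof of
the original three bounds. We retain the first step of the original proof,
which removes the loss by the contraction principle \citep{LT91,MZ03}, and
we include the standard argument for it.

The estimate $\E\|\Sigma\|_{\op}=O(\sqrt{p+q})$ for a $p\times q$ sign
matrix is classical, and it has several proofs that avoid Lata{\l}a's
theorem. The covering proof \citep{Ver18,TS14} constructs nets, counts
their points, controls the approximation error, and takes a union bound.
The moment proof of \citet{DM26} compares high moments with Gaussian ones
and estimates ratios of gamma functions. PAC-Bayesian proofs
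\citep{CG17,Zhi24,Ade25} use the variational formula for relative entropy.
Some of these methods give better constants than ours.

Our Lemma~\ref{lem:sign} is closest to \citet[Proposition~2]{Zhi24}. The
idea of averaging a bilinear form over a product of balls inside a larger
product of balls comes from there. For an expectation bound on a sign
matrix, the inclusion of one set in the other can be used directly, and no
entropy inequality or tail estimate is required.

\section{A Common Form for Coupled Norms}
\textbf{Notations:} A coupled tensor $\bW=(\mathcal{W},W_M)$ consists of a
tensor $\mathcal{W}\in\mathbb{R}^{n_1\times n_2\times n_3}$ and a matrix
$W_M\in\mathbb{R}^{n_1\times m}$. Its entries are written $\bW_e$, where $e$
ranges over the positions in both parts, and $\langle\cdot,\cdot\rangle$ is
the entrywise inner product. With $W_{(k)}$ the mode-$k$ unfolding of
$\mathcal{W}$, put
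\[
\bW_{[1]}=[W_{(1)};W_M],\qquad \bW_{[2]}=W_{(2)},\qquad \bW_{[3]}=W_{(3)},
\]
where $[\,\cdot\,;\cdot\,]$ places two matrices side by side. Let $D_k$ be
the sum of the square roots of the two dimensions of $\bW_{[k]}$:
\[
D_1=\sqrt{n_1}+\sqrt{n_2n_3+m},\quad
D_2=\sqrt{n_2}+\sqrt{n_1n_3},\quad
D_3=\sqrt{n_3}+\sqrt{n_1n_2}.
\]
The singular value decomposition of a matrix $Z$ gives the usual relations
among the spectral, trace, and Frobenius norms:
\begin{equation}\label{eq:svd}
\langle A,Z\rangle\le\|A\|_{\op}\|Z\|_{\tr},\qquad
\|Z\|_{\Fr}\le\|Z\|_{\tr}\le\sqrt{\operatorname{rank}Z}\,\|Z\|_{\Fr}.
\end{equation}

A coupled norm is specified by weights $a_1,a_2,a_3>0$ and a partition of
the modes $\{1,2,3\}$ into \emph{groups}. A \emph{decomposition} of $\bW$ is
a sum $\bW=\sum_G\bW^G$ with one latent coupled tensor for each group $G$,
such that the matrix part of $\bW^G$ is zero unless $1\in G$. The norm is
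the infimum of the cost of a decomposition:
\begin{equation}\label{eq:norm}
\|\bW\|_{\cn}=\inf\ \sum_G\sum_{k\in G}a_k\|\bW^G_{[k]}\|_{\tr}.
\end{equation}
The norms of \citet{WYM17} arise as follows; their other mixed norms are
obtained in the same way.
\begin{center}
\begin{tabular}{lll}
\hline
Norm & Groups & Weights\\
\hline
overlapped, $(\mathrm{O,O,O})$ & $\{1,2,3\}$ & $1,\ 1,\ 1$\\
latent, $(\mathrm{L,L,L})$ & $\{1\},\{2\},\{3\}$ & $1,\ 1,\ 1$\\
scaled latent, $(\mathrm{S,S,S})$ & $\{1\},\{2\},\{3\}$
 & $1/\sqrt{n_1},\ 1/\sqrt{n_2},\ 1/\sqrt{n_3}$\\
mixed, $(\mathrm{S,O,O})$ & $\{1\},\{2,3\}$ & $1/\sqrt{n_1},\ 1,\ 1$\\
\hline
\end{tabular}
\end{center}

\section{Theoretical Analysis}
Fix a nonempty set $\rS$ of observed positions and a nonempty bounded class
$\cH$ of coupled tensors. Let $l_e(w)$ be the loss of predicting $w$ at
position $e\in\rS$, and assume that $l_e$ is $\Lambda$-Lipschitz on
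$\{\bW_e:\bW\in\cH\}$. This allows the squared loss. With independent
uniform signs $\sigma_e$, the Rademacher complexity is
\[
R(\cH)=\frac{1}{|\rS|}\,\E\sup_{\bW\in\cH}\sum_{e\in\rS}\sigma_e l_e(\bW_e).
\]
Its role comes from the following result \citep{EP09,SS14}, which is also
quoted by \citet{WYM17} and is not used in our proofs. Suppose that the loss
is at most $b_l$ in absolute value and that $\rS$ is split uniformly at
random into training and test sets of equal size. Then, with probability at
least $1-\delta$, the mean test loss of every $\bW\in\cH$ exceeds its mean
training loss by at most
\begin{equation}\label{eq:risk}
4R(\cH)+b_l\,\frac{11+4\sqrt{\log(1/\delta)}}{\sqrt{|\rS|/2}}.
\end{equation}

Our first theorem bounds $R(\cH)$ for every norm of the form
\eqref{eq:norm}.

\begin{thm}\label{thm:general}
Suppose that $\|\bW\|_{\cn}\le B$ for all $\bW\in\cH$. Let $K$ consist of
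exactly one mode from each group, with $1\in K$. Then
\[
R(\cH)\le\frac{5\Lambda B}{|\rS|}\sum_{k\in K}\frac{D_k}{a_k}.
\]
\end{thm}

To express the radius $B$ through ranks, let $\cH_0$ be the class of coupled
tensors satisfying
\begin{gather*}
\|\mathcal{W}\|_{\Fr}\le B_{\cT},\qquad \|W_M\|_{\Fr}\le B_M,\\
\operatorname{rank}\bW_{[1]}\le r_{(1)},\qquad
\operatorname{rank}\bW_{[k]}\le r_k\quad(k=2,3).
\end{gather*}
The next theorem consists of Theorems~3, 4, and~5 of \citet{WYM17}, in that
order, with their factors $3C_1/2$ and $3C_2/2$ both equal to $15$.

\begin{thm}\label{thm:main}
Define $B$ and $\Delta$ as follows.
\begin{enumerate}
\item[(a)] For the norm $(\mathrm{O,O,O})$,
\begin{align*}
B&=\sqrt{r_{(1)}}\,(B_{\cT}+B_M)+(\sqrt{r_2}+\sqrt{r_3})B_{\cT},\\
\Delta&=\max\Big\{\sqrt{n_1}+\sqrt{n_2n_3+m},\ \min_{k=2,3}D_k\Big\}.
\end{align*}
\item[(b)] For the norm $(\mathrm{S,S,S})$,
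\begin{align*}
B&=\sqrt{r_{(1)}/n_1}\,(B_{\cT}+B_M)+\min_{k=2,3}\sqrt{r_k/n_k}\,B_{\cT},\\
\Delta&=\max\Big\{n_1+\sqrt{n_1n_2n_3+n_1m},\
 \max_{k=2,3}\big(n_k+\sqrt{n_1n_2n_3}\big)\Big\}.
\end{align*}
\item[(c)] For the norm $(\mathrm{S,O,O})$,
\begin{align*}
B&=\sqrt{r_{(1)}/n_1}\,(B_{\cT}+B_M)+(\sqrt{r_2}+\sqrt{r_3})B_{\cT},\\
\Delta&=\max\Big\{n_1+\sqrt{n_1n_2n_3+n_1m},\ \min_{k=2,3}D_k\Big\}.
\end{align*}
\end{enumerate}
In each case, the ball $\{\|\bW\|_{\cn}\le B\}$ contains $\cH_0$, and every
class $\cH$ contained in this ball satisfies
\[
R(\cH)\le\frac{15\Lambda}{|\rS|}\,B\Delta .
\]
\end{thm}

The bounds thus hold both for the low-rank class and for the whole norm
ball. They hold for every $\rS$; the probability $1-\delta$ in the original
statements is needed only in \eqref{eq:risk}. The original proof also bounds
the expectation of a maximum by the maximum of the expectations, which is
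not valid in general. This affects only the constants, and the issue does
not arise for the sum in Theorem~\ref{thm:general}.

In case (a) our proof uses only the coupled unfolding $\bW_{[1]}$ and gives
the smaller bound $5\Lambda BD_1/|\rS|$. For the class $\cH_0$, this one
unfolding suffices in all three cases. Indeed, \eqref{eq:svd} and the two
lemmas of Appendix~A give
\begin{equation}\label{eq:one}
R(\cH_0)\le\frac{5\Lambda}{|\rS|}\sqrt{r_{(1)}}\,(B_{\cT}+B_M)D_1,
\end{equation}
and in each case $\sqrt{r_{(1)}}(B_{\cT}+B_M)D_1$ is the first term of $B$
times the first term of $\Delta$.

\section{Conclusion and Future Work}
The excess risk bounds for coupled norms follow from contraction, one
unfolding per latent tensor, and an averaging argument for sign matrices.
Since \eqref{eq:one} involves no coupled norm and is smaller than all three
bounds, a finer analysis is needed to decide which norm is best for a given
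low-rank class. Lower bounds for the individual regularized estimators would
be a natural next step.

\appendix
\section*{Appendix}
\section{Proofs of the Bounds}

We begin with the estimate for sign matrices.

\begin{lem}\label{lem:sign}
Let $A$ be a $p\times q$ matrix with independent entries, each of which is a
uniform sign or identically zero. Then $\E\|A\|_{\op}\le5\sqrt{p+q}$.
\end{lem}

\begin{proof}
Let $d=p+q$, and let $Q\subset\mathbb{R}^p\times\mathbb{R}^q$ be the product
of the two Euclidean unit balls. Given $A$, choose unit vectors $x,y$ with
$x^\top Ay=\|A\|_{\op}$. If $(u,v)$ is uniform on $(x,y)+Q$, then $u$ and $v$
are independent with means $x$ and $y$, so $u^\top Av$ has mean
$\|A\|_{\op}$. The set $(x,y)+Q$ lies in $2Q$ and has $2^{-d}$ times its
volume. Writing $\avg$ for the uniform average over $(u,v)$, we get from
Jensen's inequality, for $t>0$,
\[
\exp(t\|A\|_{\op})\le\avg_{(x,y)+Q}\exp(t\,u^\top Av)
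\le2^d\avg_{2Q}\exp(t\,u^\top Av).
\]
The set $2Q$ does not depend on $A$, and at each of its points
\[
\E\exp(t\,u^\top Av)\le\prod_{i,j}\cosh(tu_iv_j)
\le\exp\big(t^2\|u\|_2^2\|v\|_2^2/2\big)\le\exp(8t^2).
\]
Taking expectations and using Jensen's inequality again gives
$t\,\E\|A\|_{\op}\le d\log2+8t^2$. With $t=\sqrt d/4$, this reads
$\E\|A\|_{\op}\le(4\log2+2)\sqrt d<5\sqrt d$.
\end{proof}

Let $\Sigma$ be the coupled tensor with entries $\sigma_e$ on $\rS$ and zero
elsewhere. The second lemma is the standard contraction principle.

\begin{lem}\label{lem:contr}
$|\rS|\,R(\cH)\le\Lambda\,\E\sup_{\bW\in\cH}\langle\Sigma,\bW\rangle$.
\end{lem}

\begin{proof}
For $e\in\rS$ and any bounded function $h$ on $\cH$,
\begin{align*}
\E_{\sigma_e}\sup_{\bW}\big[h(\bW)+\sigma_el_e(\bW_e)\big]
&=\tfrac12\sup_{\bW,\bW'}\big[h(\bW)+h(\bW')+l_e(\bW_e)-l_e(\bW'_e)\big]\\
&\le\tfrac12\sup_{\bW,\bW'}\big[h(\bW)+h(\bW')+\Lambda|\bW_e-\bW'_e|\big]\\
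&=\E_{\sigma_e}\sup_{\bW}\big[h(\bW)+\sigma_e\Lambda\bW_e\big].
\end{align*}
In the last step the absolute value can be dropped, because $\bW$ and $\bW'$
can be exchanged. Conditioning on the other signs, we may therefore replace
$l_e(\bW_e)$ by $\Lambda\bW_e$ for one $e$ at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\bW\in\cH$ and a decomposition of it with cost $c$ in \eqref{eq:norm}.
For $k\in K$, let $\bW^k$ be the latent tensor of the group containing $k$.
Then $\bW=\sum_{k\in K}\bW^k$ and $\|\bW^k_{[k]}\|_{\tr}\le c/a_k$. The
matrix $\bW^k_{[k]}$ contains every nonzero entry of $\bW^k$. This is clear
for $k=1$. For any other $k\in K$, the group of $k$ does not contain mode
$1$, so the matrix part of $\bW^k$ is zero. Hence, by \eqref{eq:svd},
\[
\langle\Sigma,\bW\rangle
=\sum_{k\in K}\langle\Sigma_{[k]},\bW^k_{[k]}\rangle
\le c\sum_{k\in K}\frac{\|\Sigma_{[k]}\|_{\op}}{a_k}.
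\]
Taking the infimum over decompositions lets us replace $c$ by $B$. The claim
now follows from Lemma~\ref{lem:contr}, since
$\E\|\Sigma_{[k]}\|_{\op}\le5D_k$ by Lemma~\ref{lem:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\bW\in\cH_0$, \eqref{eq:svd} gives
\[
\|\bW_{[1]}\|_{\tr}\le\sqrt{r_{(1)}}\,(B_{\cT}+B_M),\qquad
\|\bW_{[k]}\|_{\tr}\le\sqrt{r_k}\,B_{\cT}\quad(k=2,3).
\]
Assigning all of $\bW$ to the group of mode $1$ therefore shows that
$\|\bW\|_{\cn}\le B$ in each case. Now apply Theorem~\ref{thm:general} with
$K=\{1\}$ in (a), $K=\{1,2,3\}$ in (b), and $K=\{1,j\}$ in (c), where
$j\in\{2,3\}$ minimizes $D_j$. The sum has at most three terms, and each
term $D_k/a_k$ is one of the quantities whose maximum is $\Delta$.
\end{proof}

\end{document}
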